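\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}[propo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[propo]{Definition}
\newtheorem{assum}[propo]{Assumption}
\newtheorem{rem}[propo]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\N}{\mathbf N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\pow}{\mathrm{pow}}

\title{Pure Nash Equilibria of Discounted Nonzero-sum Dynkin Games in Discrete Time:
Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted $N$-player Dynkin games played with stopping times of the filtration
generated by a finite-valued sequence. Hamad\`ene, Hassani and Morlais obtained pure
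$\eps$-Nash equilibria when no player gains by joining an opponent who stops alone, and left open
how to dispense with this assumption. We determine which existence conditions can occur without it.
For every rational discount factor and every $N\ge3$, a subset of $[0,1]^d$ is the set of
parameters at which some rational affine family of games with i.i.d.\ payoffs has a pure
equilibrium if and only if it is effectively closed. For two players with i.i.d.\ rational payoffs,
existence of a pure equilibrium is undecidable, and some games have pure equilibria but no
computable one. The same results hold for games on a finite Markov chain in which the assumption
fails through a single inequality at time $0$.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 60G40; 03D35; 03D78.

\noindent{\bf Keywords}: Nonzero-sum game; Dynkin game; Stopping time; Pure strategy;
Effectively closed set; Undecidability.

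\section{Introduction}

In the game of Dynkin (1969), two opponents watch a random sequence and each chooses a stopping
time. The earlier of the two times fixes a payment from one to the other. In the nonzero-sum
version there are $N$ players, and the reward of each depends on the first time at which somebody
stops and on the coalition which stops then.

Existence of equilibria is well understood in randomized strategies. See Rosenberg et al.\ (2001)
for the zero-sum case, Shmaya and Solan (2004) for two players, and Yin (2026) for stochastic games
with any finite number of players and countably many states. In pure strategies a hypothesis is
needed. Hamad\`ene, Hassani and Morlais (2022), continuing Hamad\`ene and Hassani (2014), assume
that no player gains by joining an opponent who stops alone. Under this Assumption (A) they
construct a pure $\eps$-Nash equilibrium point ($\eps$-{\bf NEP}) as the limit of decreasing
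sequences of stopping times. They show by two examples that without (A) an $\eps$-{\bf NEP} may or
may not exist, and say that they do not know how to remove the assumption.

One would therefore like a necessary and sufficient condition to put in place of (A), and a
construction which finds a pure equilibrium whenever there is one. We examine both questions for
very simple games: the payoffs are discounted at a rational rate, and the players observe only an
i.i.d.\ sequence with finitely many values and a rational law. Such a game has a pure
$\eps$-{\bf NEP} for every $\eps>0$ exactly when it has a pure $0$-{\bf NEP}, and we then call it
\emph{solvable}. We prove the following.

(i) Let $N\ge3$, and let the payoffs be affine functions of a parameter $z\in[0,1]^d$, with
rational coefficients. The sets which arise as $\{z:\text{the game is solvable}\}$ are exactly the
effectively closed sets, that is, the closed sets whose complement can be listed by an algorithm
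as a union of rational open boxes (Theorem \ref{th1}).

(ii) For $N=2$ and rational payoffs, solvability is undecidable. There is also a solvable game in
which no equilibrium is the limit of a computable decreasing sequence of stopping times
(Theorem \ref{th2}).

(iii) If the i.i.d.\ sequence is replaced by a finite Markov chain, both statements hold for games
which satisfy every inequality in (A) except one, at time $0$ (Theorem \ref{th3}).

So on a suitable family of three-player games the exact substitute for (A) is membership of the
Mandelbrot set. Another family is solvable for $99\%$ of the parameters and for no rational one.

The closest earlier results concern games in which the players steer the state. Ummels and Wojtczak
(2011) proved that existence of an equilibrium \emph{with prescribed payoffs} is undecidable in
turn-based stochastic games with ten players. Das et al.\ (2015) reached five players for pure
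strategies, and Brice et al.\ (2026) solve an approximate version of the problem. Bouyer et al.\
(2014) obtained undecidability for mixed equilibria of three-player concurrent games. These proofs
write a counter machine into the graph of the game. In (i) and (ii) there is no graph and no
prescribed payoff, and a player can only stop or wait. Statement (i) is an infinite horizon
counterpart of the universality theorems for finite games, where the sets which occur are
algebraic or semi-algebraic (Datta 2003; Levy 2016; Vigeral and Viossat 2016).

We borrow from Ummels and Wojtczak the use of two players with opposite payoffs to confine a
conditional expectation, and from Abreu et al.\ (1990) the description of equilibria by their
continuation values. Coding a choice by a subset sum and checking the counters of a machine one at
a time are standard devices. The main new step is Lemma \ref{order}. It shows that sign
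constraints on one continuation value force its digits to be produced in order. That single number
can then carry both an unbounded counter and the messages which synchronize it with the others.

Section 2 fixes the model and proves that solvability sets are effectively closed. Section 3
introduces a recursive scheme of linear equations and shows that it simulates counter machines.
Section 4 turns the scheme into a Dynkin game and gives the main results. Section 5 contains two
examples.

\section{Setting of the problem and a preliminary result}

Write $\N=\{0,1,\dots\}$ and $\cJ=\{1,\dots,N\}$, with $N\ge2$. Let $(\xi_t)_{t\in\N}$ be a Markov
chain on a finite set $S$, with rational initial law and transition probabilities. Stopping times
take values in $\N\cup\{\infty\}$ and refer to the filtration generated by $\xi$. A \emph{history}
is a word $h=(s_0,\dots,s_t)$ of positive probability; we identify it with the event
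$\{\xi_0=s_0,\dots,\xi_t=s_t\}$.

Fix a rational $\beta\in(0,1)$. For $i\in\cJ$ and $\emptyset\ne I\subseteq\cJ$, let
\[
X^{i,I}_t=\beta^t f^{i,I}(\xi_t),\qquad X^{i,I}_\infty=0,
\]
where $f^{i,I}$ is a real function on $S$. If the players use the stopping times
$\tau_1,\dots,\tau_N$, player $i$ receives
\[
J_i(\tau_1,\dots,\tau_N)=\E[X^{i,I}_R],\qquad R=\min_j\tau_j,\quad I=\{j:\tau_j=R\}.
\]
We call this a \emph{Markov game} and $R$ the \emph{termination time}. It is an \emph{i.i.d.\
game} if the $\xi_t$ are i.i.d., and a \emph{rational} game if all $f^{i,I}(s)$ are rational. In a
\emph{family} $(\Gamma_z)_{z\in[0,1]^d}$, the chain and $\beta$ are fixed, and every $f^{i,I}(s)$
is an affine function of $z$ with rational coefficients.

\begin{defn}
An $N$-tuple of stopping times is an $\eps$-{\bf NEP} if no player can raise his payoff by more
than $\eps$ by changing his own stopping time. An \emph{equilibrium} is a $0$-{\bf NEP}. A game is
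\emph{solvable} if it has an $\eps$-{\bf NEP} for every $\eps>0$. The \emph{solvability set} of a
family is $\{z:\Gamma_z\text{ is solvable}\}$.
\end{defn}

By Hamad\`ene, Hassani and Morlais (2022), the following condition implies solvability.

\begin{assum}[A]
$X_t^{i,\{i,j\}}\le X_t^{i,\{j\}}$ a.s., for all $t\in\N$ and $i\ne j$.
\end{assum}

A set $C\subseteq[0,1]^d$ is \emph{effectively closed} if $C=[0,1]^d\setminus\bigcup_nB_n$ for a
computable sequence of open boxes $B_n$ with rational corners, possibly empty. A decision problem
is in $\Pi^0_1$ if its negative instances can be enumerated by an algorithm. It is
$\Pi^0_1$-\emph{complete}, and hence undecidable, if moreover the non-halting problem reduces to
it. A sequence $(R_n)$ of stopping times is \emph{computable} if an algorithm decides, given $n$
and a history $(s_0,\dots,s_t)$, whether $R_n\le t$ on that history.

\begin{propo}\label{upper}
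(i) A Markov game is solvable if and only if it has an equilibrium.

(ii) The solvability set of a family of Markov games is effectively closed.

(iii) Solvability of rational Markov games is in $\Pi^0_1$.
\end{propo}

\begin{proof}
Describe a stopping time by one bit, stop or wait, for each history. The profiles then form a
compact product space. The \emph{regret} of a profile is the supremum of the gains from unilateral
deviations. Let $B$ be a rational bound for all $|f^{i,I}(s)|$, valid on $[0,1]^d$.

Replace the payoffs at all times $t\ge n$ by $0$. This changes every regret by at most
$2B\beta^n$, and the new regret depends on finitely many bits. So the regret is a continuous
function of the profile and attains its minimum $\Phi(z)$. This proves (i).

The minimal regret $\Phi_n(z)$ of the truncated game is a minimum of maxima of finitely many
rational affine functions of $z$, which can be computed from $n$ and the data. Since
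$|\Phi-\Phi_n|\le2B\beta^n$, the game is not solvable exactly when $\Phi_n(z)>2B\beta^n$ for some
$n$. This gives (iii). For (ii), enumerate the pairs formed by an integer $n$ and a rational open
box on whose closure $\Phi_n>2B\beta^n$.
\end{proof}

\section{The recursive scheme and its properties}

The next definition isolates the equations which continuation payoffs will satisfy in Section 4.
The value $v$ will be a payment from player 2 to player 1, and the output $w$ will be the payoff
of player 3.

\begin{defn}
A \emph{scheme} consists of:

(a) a finite set $\cQ$ of \emph{symbols}, an initial symbol $q_0$, and a rational \emph{target}
$v_*\in[0,1]$;

(b) finitely many \emph{rules}. A rule $\rho$ has a head $q_\rho\in\cQ$, two rational constants
$c_\rho,o_\rho$, and a finite, possibly empty, set $K_\rho$ of pairs $(q,\alpha)$ with distinct
symbols $q$ and nonzero rational $\alpha$;

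(c) for some symbols $q\ne q_0$, a \emph{threshold} $\lambda_q(z)$, affine in $z$ with rational
coefficients.

The elements of $\bigcup_\rho K_\rho$ are the \emph{slots}. The \emph{mass} is the sum of
$|\alpha|$ over the slots, each counted once even if it belongs to several rules. We require the
mass to be less than $1$.
\end{defn}

A \emph{derivation} is a rooted tree, finite or infinite, in which each node $u$ carries a rule
$\rho$ and a \emph{value} $v(u)$. The symbol of $u$ is $q_\rho$. For each $s=(q,\alpha)\in K_\rho$
the node has one child $u_s$, with symbol $q$, and
\begin{equation}\label{val}
v(u)=c_\rho+\sum_{s=(q,\alpha)\in K_\rho}\alpha\,v(u_s),\qquad 0\le v(u)\le1 .
\end{equation}
The \emph{output} is the unique bounded function $w$ on the tree such that
\begin{equation}\label{out}
w(u)=o_\rho+\sum_{s=(q,\alpha)\in K_\rho}|\alpha|\,w(u_s).
\end{equation}
A \emph{solution} is a derivation whose root has symbol $q_0$ and value $v_*$. It is
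\emph{$z$-valid} if $w(u)\ge\lambda_q(z)$ at every node $u$ whose symbol $q$ has a threshold. The
scheme is \emph{balanced} if every solution has output $0$ at its root.

\subsection{Counter machines}

A \emph{machine} has finitely many control states, an initial state $\sigma_0$, $r\ge2$ counters,
$d\ge0$ input channels, an integer base $\gamma\ge2$, and transitions $e=1,\dots,m$. A transition
has a source and a destination state. For each counter $\nu$ it has a guard, \emph{zero} or
\emph{positive}, and an increment $\delta^\nu_e\in\{-1,0,1\}$, which is nonnegative if the guard
is zero. It may also read a specified digit $a\in\{0,\dots,\gamma-1\}$ from one channel.

A \emph{run} is an infinite path $e_0,e_1,\dots$ from $\sigma_0$ such that, for all $n$ and $\nu$,
the counter value $\sum_{l<n}\delta^\nu_{e_l}$ satisfies the guard of $e_n$. It \emph{reads} the
point $z$ if from each channel $i$ it reads infinitely many digits $a_0,a_1,\dots$, and
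$z_i=\sum_ja_j\gamma^{-j-1}$. It is \emph{regular} if, on each channel, $a_j$ is read at a step
$n\equiv j\pmod2$. When $d=0$ these conditions are void.

We use two facts from Minsky (1967). Every algorithm on integers can be carried out by a finite
program of increments, decrements and zero tests on finitely many counters. And it is
$\Pi^0_1$-complete to decide whether a deterministic two-counter machine, started with empty
counters, runs forever.

\begin{lem}\label{machine}
Let $C\subseteq[0,1]^d$ be effectively closed. There are integers $r,m_0$ such that, for every
$\gamma\ge2$, some machine with base $\gamma$, $r$ counters and at most $m_0\gamma$ transitions
has these properties: every run reads a point of $C$, and every point of $C$ is read by a regular
run.
\end{lem}

\begin{proof}
Let $(B_l)$ be the boxes defining $C$. Consider the following program, which keeps $\gamma$ in a
counter. In round $n$ it reads one more digit from each channel and forms the closed cube of side
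$\gamma^{-n}$ determined by the digits read so far. It halts if this cube is contained in some
$B_l$ with $l\le n$. As the boxes are open, it goes on forever exactly when the digits represent a
point of $C$.

Only two kinds of instruction depend on $\gamma$: loading $\gamma$, and reading a digit into a
counter. The first is a chain of $\gamma$ increments. The second is a chain of increments entered
at a place determined by the digit. Each needs $O(\gamma)$ transitions. Finally, allow one
optional idle step before each reading, so that the reading can be given either parity.
\end{proof}

\subsection{The scheme of a machine}

Fix a machine with $m<\gamma^2$, all of whose runs read every channel infinitely often. We use
$M=r+2d$ \emph{tracks} $\nu=1,\dots,M$. The first $r$ belong to the counters. The others are input
tracks, two for each channel $i$, denoted $(i,+)$ and $(i,-)$. Assume $\gamma>4M^2+M+2$, and set
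\[
\mu=\gamma^2,\qquad D=\mu^{M-1},\qquad L=2M,\qquad b=\gamma^L=\mu D\ge4D .
\]
For $\nu\ge2$ define the \emph{message} $\ell^\nu(e)\in\{0,\dots,\mu-1\}$ of a transition $e$ as
follows. On a counter track, $\ell^\nu(e)=e$. On the tracks $(i,\pm)$, $\ell^\nu(e)=a+1$ if $e$
reads $a$ from channel $i$, and $\ell^\nu(e)=0$ if $e$ does not read that channel.

The symbols are $q_0$, an auxiliary symbol $\pow$, the triples $[\nu,\sigma,\chi]$ for counter
tracks, and $[\nu,\chi]$ and $\langle\nu\rangle$ for input tracks. Here $\sigma$ is a control
state and $\chi$ is a residue modulo $2L$. Let $\bar\chi$ be its representative in
$\{1,\dots,2L\}$. We describe each rule by its equation (\ref{val}), with $o_\rho=0$ unless stated
otherwise.

The symbol $\pow$ has the rule $v=1$, with no child, and the rule $v=\gamma^{-2L}v'$, with a child
$\pow$. Its possible values are therefore $\gamma^{-2Ll}$, $l\in\N$, and $0$.

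A \emph{step} with residue $\chi$, \emph{digit} $g\in\{1,\dots,D\}$ and \emph{delay} $t\ge1$ is a
rule of one of two types:
\[
\begin{array}{lll}
\text{type zero:}& v=\kappa g-\gamma^{-t}v' &\text{(available only if $\chi=0$)},\\[2pt]
\text{type positive:}& v=\kappa g\gamma^{-\bar\chi}\,y-\gamma^{-t}v'.&
\end{array}
\]
Here $y$ is the value of a child $\pow$, and $v'$ is the value of a child called the
\emph{successor}, whose residue is $\chi+L-t$. The constant $\kappa$ is
$(\gamma D\times\text{number of rules})^{-1}$. The remaining rules are these.

(a) Let $\nu$ be a counter and $e$ a transition from $\sigma$ to $\sigma'$. The symbol
$[\nu,\sigma,\chi]$ has a step whose type is the guard of $e$ for $\nu$, if that type is
available. Its delay is $L-\delta^\nu_e$, its successor is $[\nu,\sigma',\chi+\delta^\nu_e]$, and
its digit is
\[
g=e\,\mu^{\nu-2}\quad\text{if }\nu\ge2,\qquad
g=D-\sum_{\nu'=2}^M\ell^{\nu'}(e)\,\mu^{\nu'-2}\quad\text{if }\nu=1 .
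\]

(b) Let $\nu$ be the track $(i,\pm)$ and $0\le a<\gamma$. The symbol $[\nu,\chi]$ has a step of
each available type with delay $1$, successor $[\nu,\chi+L-1]$, digit $(a+1)\mu^{\nu-2}$, and
$o_\rho=\pm a/\gamma$. The symbol $\langle\nu\rangle$ has copies of the rules of $[\nu,0]$, and
has the threshold $\pm z_i$. There are no other thresholds.

(c) The symbol $q_0$ has the single rule $v=\gamma^{-1}(v^1+\dots+v^M)$. Its children are
$[\nu,\sigma_0,0]$ for the counter tracks and $\langle\nu\rangle$ for the input tracks. The target
is
\[
v_*=\gamma^{-1}\kappa D\sum_{n\ge0}(-b)^{-n}\in[0,1].
\]

Let us bound the mass. The successor slots of an input track contribute $2L/\gamma$, because they
do not depend on $a$. Those of a counter track contribute at most $2Lm\gamma^{1-L}\le2L/\gamma$.
The rule of $q_0$ contributes $M/\gamma$, and the slots with symbol $\pow$ at most $2/\gamma$. Hence
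\begin{equation}\label{mass}
\text{mass}\le(4M^2+M+2)/\gamma .
\end{equation}

Take a solution and a track. Start at the corresponding child of the root and follow the
successors. We meet steps $j=0,1,\dots$ with digits $g_j$, delays $t_j$, residues $\chi_j$ and
values $v_j$. They satisfy
\begin{equation}\label{rec}
v_j=\kappa g_j\gamma^{-k_j}-\gamma^{-t_j}v_{j+1}.
\end{equation}
For type zero, $k_j=0$. For type positive, $k_j\in\bar\chi_j+2L\N$ or $k_j=\infty$. Put
$\theta_j=t_0+\dots+t_{j-1}$, so that $\chi_j\equiv jL-\theta_j\pmod{2L}$, and define the
\emph{position} of step $j$ by
\begin{equation}\label{pos}
n_j=(k_j+\theta_j)/L .
\end{equation}
When it is finite, $n_j$ is a nonnegative integer with the parity of $j$.

\begin{lem}\label{order}
The sequence $(n_j)$ is nondecreasing, and strictly increasing as long as it is finite. Moreover
\[
v_0=\kappa\sum_{j:\,n_j<\infty}g_j\,(-b)^{-n_j}.
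\]
\end{lem}

\begin{proof}
Let $Y_j=\gamma^{-\theta_j}v_j/\kappa$ and $A_j=g_jb^{-n_j}$. Then (\ref{rec}) reads
$Y_j+Y_{j+1}=A_j$. Since all $Y_j$ are nonnegative,
\[
A_{j+1}\le A_j+A_{j+2}.
\]
Suppose that $n_{j+1}<n_j$. Then $A_j\le Db^{-n_{j+1}-1}$, and since $b>2D$,
\[
A_{j+2}\ge b^{-n_{j+1}}(1-D/b)>Db^{-n_{j+1}-1}.
\]
Thus $n_{j+2}\le n_{j+1}$, and by parity $n_{j+2}<n_{j+1}$. Repeating the argument gives an
infinite decreasing sequence in $\N$, which is impossible. So $(n_j)$ is nondecreasing, and parity
excludes equal consecutive finite terms. Finally $Y_j\to0$, because $\theta_j\ge j$ and
$v_j\le1$. Hence $Y_0=\sum_j(-1)^jA_j$, which is the stated formula.
\end{proof}

Each track therefore writes at most one digit at each position of an expansion in base $-b$. The
equation at the root will now force the tracks to agree.

\begin{propo}\label{simul}
(i) In every solution, the transitions used along track $1$ form a run. If the solution is
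$z$-valid, this run reads $z$.

(ii) The scheme is balanced.

(iii) If a regular run reads $z$, there is a $z$-valid solution.
\end{propo}

\begin{proof}
Take a solution. Let $D^\nu_n$ be the digit written by track $\nu$ at position $n$, or $0$ if there
is none. We have $0\le D^1_n\le D$ and $0\le\sum_{\nu\ge2}D^\nu_n\le D-1$. By Lemma \ref{order}
and the choice of $v_*$,
\[
\sum_{n\ge0}\Big(\sum_\nu D^\nu_n-D\Big)(-b)^{-n}=0 .
\]
The coefficients are integers of absolute value at most $D<b-1$. A first nonzero coefficient would
outweigh all later ones, so $\sum_\nu D^\nu_n=D$ for every $n$.

It follows that $D^1_n\neq0$ for every $n$, so $n_j=j$ on track $1$. Let $e_n$ be the transition
used at step $n$ of this track. These transitions form a path from $\sigma_0$. By uniqueness of
expansions in base $\mu$,
\[
D^\nu_n=\ell^\nu(e_n)\,\mu^{\nu-2},\qquad\nu\ge2 .
\]
Hence every counter track has $n_j=j$ and uses $e_j$ at step $j$. On the track of counter $\nu$,
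(\ref{pos}) gives
\[
k_j=Lj-\theta_j=\sum_{l<j}\delta^\nu_{e_l}.
\]
This number is zero for a step of type zero and positive for a step of type positive. So all
guards hold and $(e_n)$ is a run. By hypothesis it reads some point $z'$.

The tracks $(i,\pm)$ write exactly at the infinitely many positions where the run reads channel
$i$. By Lemma \ref{order}, their step $j$ carries the $j$-th digit $a_j$ read from that channel.
Nodes with symbol $\pow$ have output $0$. So the output at the first node of track $(i,\pm)$ is
$\pm\sum_ja_j\gamma^{-j-1}=\pm z'_i$. These outputs cancel at the root, and counter tracks have
output $0$, which proves (ii). If the solution is $z$-valid, then $z'_i\ge z_i$ and
$-z'_i\ge-z_i$. This proves (i).

For (iii), take a regular run reading $z$. On a counter track use the transitions of the run and
put $n_j=j$. On the tracks $(i,\pm)$ use the digits $a_j$ read from channel $i$, and let $n_j$ be
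the step at which $a_j$ is read. In both cases set $k_j=Ln_j-\theta_j$. This is the counter value
in the first case, and $Ln_j-j\ge0$ in the second. Since $n_j\equiv j\pmod2$, we have
$k_j\equiv\chi_j\pmod{2L}$. So a step with exponent $k_j$ is available, of type zero if $k_j=0$
and of type positive otherwise. Define
\[
v_j=\kappa\gamma^{\theta_j}\sum_{l\ge j}(-1)^{l-j}g_l\,b^{-n_l}.
\]
Then (\ref{rec}) holds. The series is alternating with decreasing terms, so
$0\le v_j\le\kappa g_j\gamma^{-k_j}\le1$. The digits at each position add up to $D$, so the root
has value $v_*$. The outputs at the nodes $\langle\nu\rangle$ are $\pm z_i$, so the solution is
$z$-valid.
\end{proof}

\section{Existence of an equilibrium: universality and undecidability}

Fix a balanced scheme of mass at most $\beta/4$. Let $N\ge3$, or let $N=2$ if the scheme has no
thresholds; in that case everything concerning player 3 is to be omitted. We construct a family of
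i.i.d.\ games $\Gamma_z$ which has an equilibrium exactly when the scheme has a $z$-valid
solution. The proof has three steps:

(i) in an equilibrium all players stop together, and the only constraints left are lower bounds on
their continuation payoffs;

(ii) the leading digits of player 1's continuation payoff dictate after which observations play
goes on, and so select a rule of the scheme;

(iii) conversely, a valid solution yields an equilibrium.

\paragraph{Positive coefficients.} Replace each symbol $q$ by two copies $(q,+1)$ and $(q,-1)$,
with the same threshold. At a copy $(q,\zeta)$, represent the value $v$ by
$\frac12+\zeta(v-\frac12)$. Each rule then gives one rule for each $\zeta$, with a new rational
constant $c_\rho$, in which the slot $(q,\alpha)$ becomes
$((q,\zeta\,\mathrm{sgn}\,\alpha),|\alpha|)$. The initial symbol is $(q_0,+1)$. Solutions of the
two schemes correspond one to one and have the same outputs, and the mass is at most doubled. We
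may thus assume that all $\alpha$ are positive and that the mass is at most $\beta/2$. Rules with
$|c_\rho|>1$ can never be used, and we delete them.

\paragraph{The game.} The set $S$ has one letter for each slot, one for each rule, and three more
letters $\circ$, $*$, $\dagger$. Put $\pi_s=\alpha$ for a slot $s=(q,\alpha)$. For all other
letters put $\pi_s=\eta$, where $\eta>0$ is chosen so that $\sum_s\pi_s=\beta$. The $\xi_t$ are
i.i.d.\ with law $\pi/\beta$.

Number the slots $s_1,\dots,s_n$ and let $\Delta=2^{n+3}$. Give the symbols distinct codes
$H_q\in\{\Delta(|\cQ|+1),\Delta(|\cQ|+2),\dots,2\Delta|\cQ|\}$, and put $U_*=H_{q_0}+v_*$. Define
the weights
\[
\omega_\circ=-4,\qquad\omega_{s_j}=2^{j+2},\qquad
\omega_\rho=H_{q_\rho}+c_\rho-\omega(K_\rho),
\]
where $\omega(K)=\sum_{s\in K}\omega_s$. For $K\subseteq\{\circ,s_1,\dots,s_n\}$, the numbers
$\omega(K)$ are distinct multiples of $4$ in $[-4,\Delta-8]$. In particular
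$\omega_\rho\ge\Delta|\cQ|+7$.

Define vectors $F(s)$ and $G(s)$, indexed by the players, as follows.
\[
\begin{array}{c|c|c|c|c}
s & F^1(s) & F^3(s) & G^1(s) & G^2(s)\\ \hline
\text{slot }(q,\alpha) & H_q-\omega_s/\alpha & 0 & H_q & -H_q-1\\
\text{rule }\rho & U_*-\omega_\rho/\eta & -o_\rho/\eta & U_* & -U_*\\
\circ & U_*-\omega_\circ/\eta & 0 & U_* & -U_*\\
{*} & -4 & 0 & -\Lambda_0 & 4
\end{array}
\]
Put $F^2=-F^1$ and $F^i=0$ for $i\ge4$. Choose $F(\dagger)$ so that
\begin{equation}\label{centre}
\sum_{s\in S}\pi_sF(s)=0,
\end{equation}
and let $\Lambda_0=\max_{i,s}|F^i(s)|$. Put $G^1(\dagger)=G^2(\dagger)=1$. If $s$ is a slot whose
symbol $q$ has a threshold, put $G^3(s)=\lambda_q(z)$. All remaining entries of $G$ equal
$-\Lambda_0$. Let $\Lambda$ be a rational number larger than all $|F^i(s)|$ and $|G^i(s)|$, for
all $z\in[0,1]^d$. The payoffs are, for $s\ne*$ and for the letter $*$ respectively,
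\[
f^{i,I}(s)=\begin{cases}
-\Lambda& i\notin I,\\
G^i(s)& I=\{i\},\\
F^i(s)& I=\cJ,\\
0&\text{otherwise},
\end{cases}
\qquad
f^{i,I}(*)=\begin{cases}
-\Lambda& i\notin I,\\
4& i=2,\ I=\{2\},\\
0& i=1,\ I=\{1,2\},\\
-2\Lambda&\text{otherwise}.
\end{cases}
\]

Let $R$ be a stopping time. A history $h=(s_0,\dots,s_t)$ is \emph{live} if $R>t$ on $h$. The
empty history, with $t=-1$, is live. A letter $s$ is \emph{kept} at a live history $h$ if $hs$ is
live. For live $h$ set
\[
V(h)=\E\big[\beta^{R-t}F(\xi_R)1_{\{R<\infty\}}\,\big|\,h\big].
\]
Then $|V^i|\le\Lambda_0$ and $V^2=-V^1$. Conditioning on the next letter and using (\ref{centre}),
\begin{equation}\label{bell}
V(h)=\sum_{s\text{ kept at }h}\pi_s\big(V(hs)-F(s)\big).
\end{equation}
Since $\sum_s\pi_s<1$, this system has only one bounded solution. We call $R$ \emph{admissible} if
$*$ is kept at every live history, and
\begin{equation}\label{adm}
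V^i(h)\ge G^i(s)\quad\text{for every $i$ and every live history $h$ with last letter $s$.}
\end{equation}

\begin{lem}\label{joint}
The equilibria of $\Gamma_z$ are exactly the profiles $(R,\dots,R)$ with $R$ admissible.
\end{lem}

\begin{proof}
Take an equilibrium, and a history $(s_0,\dots,s_t)$ on which a coalition $I$ ends the game at
time $t$. We consider deviations on this history only, and divide payoffs by $\beta^t$.

If $s_t\ne*$ and $I\ne\cJ$, a player outside $I$ receives $-\Lambda$ and gains by joining. If
$s_t=*$ and $I=\{2\}$, player 1 gains by joining. If $s_t=*$ and $I\ne\{2\}$, some member of $I$
receives $-2\Lambda$, whereas never stopping gives him at least $-\Lambda$. So all players use the
same stopping time $R$, and it never stops at $*$. Stopping alone on a live history must not be
profitable. This gives (\ref{adm}), except for $s=*$ and $i\ne2$, where (\ref{adm}) holds anyway.

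Conversely, let $R$ be admissible, and let player $i$ use $\tau$ while the others use $R$. On
$\{\tau>R\}$ he receives $-\Lambda$ in place of $F^i(\xi_R)$. On a live history $h$ at which
$\tau$ stops, with last letter $s$, he receives at most $G^i(s)\le V^i(h)$. He gains in neither
case.
\end{proof}

\begin{lem}\label{decode}
If $R$ is admissible, the scheme has a $z$-valid solution. Its root is the history $(*,\circ)$,
its nodes are live histories, and the child of $h$ for a slot $s$ is $hs$. The rule at a node $h$
is the only rule letter kept at $h$.
\end{lem}

\begin{proof}
Write $U=V^1$. Since $V^2=-U$, condition (\ref{adm}) for players 1 and 2 has these consequences
for a live history $h$:
\begin{itemize}
\item $h$ does not end with $\dagger$;
\item if $h$ ends with a slot $(q,\alpha)$, then $U(h)=H_q+v(h)$ with $v(h)\in[0,1]$;
\item if $h$ ends with a rule or with $\circ$, the same holds with $q=q_0$ and $v(h)=v_*$;
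\item if $h$ ends with $*$, then $U(h)\le-4$.
\end{itemize}
The first coordinate of (\ref{bell}) becomes
\begin{equation}\label{sum}
U(h)=\sum_{s\ne*\text{ kept at }h}\omega_s+x(h)+\eta\big(U(h*)+4\big),
\qquad x(h)=\sum_{\text{slots $s$ kept at }h}\pi_s\,v(hs)\in[0,1].
\end{equation}
The only negative weight is $\omega_\circ=-4$. So the infimum $\iota$ of $U+4$ over the live
histories satisfies $\iota\ge\eta\iota$, and $\iota\ge0$. Therefore $U=-4$ at every live history
ending with $*$, and the last term in the formula for $U(h)$ is always zero. At a history ending
with $*$, (\ref{sum}) now shows that the kept letters are exactly $\circ$ and $*$. In particular
$(*,\circ)$ is live.

Let $h$ be a nonempty live history which does not end with $*$, so that $U(h)=H_q+v(h)$. If no
rule were kept at $h$, we would have $U(h)\le\Delta-7<H_q$. If two or more were kept, we would
have $U(h)\ge2\Delta|\cQ|+10>H_q+1$. So exactly one rule $\rho$ is kept. Let $K$ be the set of
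kept letters among the slots and $\circ$. By (\ref{sum}),
\[
v(h)-c_\rho-x(h)=(H_{q_\rho}-H_q)+\big(\omega(K)-\omega(K_\rho)\big).
\]
The left side lies in $[-2,2]$ and the right side is a multiple of $4$, so both vanish. The first
bracket is a multiple of $\Delta$, and the second has absolute value less than $\Delta$. So
$q_\rho=q$ and $K=K_\rho$, and (\ref{val}) holds at $h$.

Following the kept slots from $h$ thus produces a derivation. Let $w(h)$ be the output at its
root. If $h$ ends with a rule or with $\circ$, this derivation is a solution, and $w(h)=0$ because
the scheme is balanced. Put $w(h)=0$ also when $h$ ends with $*$. By (\ref{out}) and the
definition of $F^3$, the bounded function $w$ satisfies the third coordinate of (\ref{bell}) on
the nonempty live histories. Hence $w=V^3$ there. Condition (\ref{adm}) for player 3 then says
that the solution rooted at $(*,\circ)$ is $z$-valid.
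\end{proof}

\begin{lem}\label{encode}
If the scheme has a $z$-valid solution, there is an admissible $R$ with $V^1(\emptyset)=U_*$.
\end{lem}

\begin{proof}
We define the live histories recursively, and label each with a node of the solution or with the
mark $*$. The empty history is labelled with the root.

If $h$ is labelled with a node $u$ carrying the rule $\rho$, keep the letters of
$K_\rho\cup\{\rho,*\}$. Label $hs$ with $u_s$ for $s\in K_\rho$, label $h\rho$ with the root, and
label $h*$ with $*$. If $h$ is labelled with $*$, keep $\circ$ and $*$, and label the two
extensions with the root and with $*$. Let $R$ be the first time at which the history is not live.

Consider the bounded function equal to $(H_q+v(u),-H_q-v(u),w(u),0,\dots)$ at histories labelled
with a node $u$ of symbol $q$, and to $(-4,4,0,\dots)$ at those labelled with $*$. It satisfies
(\ref{bell}), by (\ref{val}), (\ref{out}), the definition of the weights, and the fact that the
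root has output $0$. So it equals $V$. Now (\ref{adm}) follows from $0\le v\le1$ and from
$z$-validity.
\end{proof}

The three lemmas and Proposition \ref{simul} give the main results.

\begin{theorem}\label{th1}
Let $N\ge3$, $d\ge1$, and let $\beta\in(0,1)$ be rational. A set $C\subseteq[0,1]^d$ is the
solvability set of a family of $N$-player i.i.d.\ games with discount factor $\beta$ if and only
if it is effectively closed. The family can be chosen so that only $f^{3,\{3\}}$ depends on the
parameter.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{upper}(ii). Let $C$ be effectively closed and take $r,m_0$ from
Lemma \ref{machine}. Since $M=r+2d$ does not depend on $\gamma$, we can choose $\gamma>m_0$ so
large that the bound (\ref{mass}) is at most $\beta/4$. Then $m\le m_0\gamma<\gamma^2$. By
Proposition \ref{simul}, the scheme of the machine is balanced, and it has a $z$-valid solution
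exactly when $z\in C$. By Lemmas \ref{joint}--\ref{encode} and Proposition \ref{upper}(i), this is
equivalent to solvability of $\Gamma_z$.
\end{proof}

\begin{theorem}\label{th2}
Let $\beta\in(0,1)$ be rational, and consider rational two-player i.i.d.\ games with discount
factor $\beta$.

(i) Deciding whether such a game is solvable is $\Pi^0_1$-complete.

(ii) One such game is solvable, although none of its equilibria has a termination time which is
the limit of a monotone computable sequence of stopping times. In particular none of its
equilibria is computable.
\end{theorem}

\begin{proof}
Take a machine without input channels. Choose $\gamma$ so that $m<\gamma^2$ and the bound
(\ref{mass}) is at most $\beta/4$. The scheme has no thresholds, so the construction applies with
$N=2$. It computes from the machine a rational game which is solvable exactly when the machine has
a run. With Minsky's theorem and Proposition \ref{upper}(iii), this proves (i).

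By Kleene (1952), there is an infinite decidable binary tree with no computable infinite branch.
Take a machine which chooses bits one after another and halts when the word chosen so far leaves
the tree. It has runs, but no computable run. Its game is therefore solvable.

Suppose that the termination time $R$ of an equilibrium is the limit of a monotone computable
sequence. If the sequence is nondecreasing, we can enumerate the live histories. If it is
nonincreasing, we can enumerate the histories which are not live. At each node of the solution in
Lemma \ref{decode} exactly one of finitely many rule letters is kept, so either enumeration lets
us find it. Starting from $(*,\circ)$, we can then compute the transitions along track $1$. By
Proposition \ref{simul}(i) they form a computable run, a contradiction.
\end{proof}

The games above violate (A) at every date. We finish by showing that one violation is enough.

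\begin{theorem}\label{th3}
Let $\delta>0$ be rational. Theorems \ref{th1} and \ref{th2} remain true when i.i.d.\ games are
replaced by Markov games which satisfy all the inequalities in (A), with the single exception
\[
X_0^{1,\{1,2\}}=X_0^{1,\{2\}}+\delta .
\]
\end{theorem}

\begin{proof}
Proposition \ref{upper} covers Markov games, so only the constructions need to be adapted. Build
$S,\xi,F,G,\Lambda$ as above, with $\beta^2$ in place of $\beta$. In the new game nothing is
observed at dates $0$ and $1$, and $\xi_t$ is revealed at date $2t+2$.

At date $0$ the payoffs are $f^{i,I}(*)$, except that $X_0^{2,\{2\}}=-U_*$ and
$X_0^{1,\{1,2\}}=-\Lambda+\delta$. At later dates they are as follows.
\[
\begin{array}{c|c|c}
\text{date} & X^{i,\{i\}} & X^{i,I},\ I\ne\{i\}\\ \hline
1 & U_*\text{ if }i=1,\ \ -\Lambda\text{ if }i\ne1 & -\Lambda\\
2t+2,\ \xi_t\ne* & -2\Lambda\beta^{2t+2} & F^i(\xi_t)\beta^{2t+2}\\
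2t+2,\ \xi_t=* & -2\Lambda\beta^{2t+2} & -\Lambda\beta^{2t+2}\\
2t+3 & G^i(\xi_t)\beta^{2t+2} & -\Lambda\beta^{2t+2}
\end{array}
\]
This is a Markov game with discount factor $\beta$. Its states are two initial ones and the pairs
(last letter, parity of the date). Assumption (A) holds with the stated exception.

Consider an equilibrium. Nobody stops at date $0$, by the argument used for $*$ in Lemma
\ref{joint}. So player 2 receives at least $-U_*$. Termination at date $1$ would give him
$-\Lambda<-U_*$. So nobody stops at date $1$ either, and player 1 receives at least $U_*$. Hence
$J_1+J_2\ge0$.

Nobody stops alone at a date $2t+2$, because never stopping is strictly better. If two or more
players stop at that date and $\xi_t\ne*$, the payoff vector is $\beta^{2t+2}F(\xi_t)$, whose
first two coordinates add up to $0$. In every other way of ending the game after date $1$, they
add up to a negative number. Since $J_1+J_2\ge0$, these other endings have probability zero. Thus
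the termination time is $2R+2$, where $R$ is a stopping time of $\xi$ which never stops at $*$.
Deviations at the dates $2t+3$ give (\ref{adm}). So $R$ is admissible, and Lemma \ref{decode}
applies.

Conversely, take $R$ from Lemma \ref{encode} and let every player use $2R+2$. Stopping later
changes nothing for the deviator. Stopping at date $0$ or $1$ is not profitable, since
$V^1(\emptyset)=U_*=-V^2(\emptyset)$ and $|V^i|<\Lambda$. Stopping early at a date $2t+2$ is not
profitable because $|V^i|<\Lambda$, nor at a date $2t+3$ because of (\ref{adm}). So this profile
is an equilibrium. The proofs of Theorems \ref{th1} and \ref{th2} now apply to the new game.
\end{proof}

\section{Illustration of the results}

We apply Theorem \ref{th1}, with $N=3$ and $d=1$, to two classical sets. They are due to Specker
(1949) and to Kreisel and Lacombe (1957). Let $\varphi_1,\varphi_2,\dots$ enumerate all programs.

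\subsection{First example: a threshold which cannot be computed}

Let $z_0$ be the sum of $4^{-e}$ over those $e$ for which $\varphi_e$ halts on the empty input.
This number is not computable, but it is the limit of a computable increasing sequence of
rationals. So $[z_0,1]$ is effectively closed. We obtain a family of i.i.d.\ games, described by
finitely many rational numbers, which is solvable if and only if $z\ge z_0$.

\subsection{Second example: solvable for most parameters and for no rational one}

Whenever $\varphi_e$, on input $e+9$, halts with a rational output, remove from $[0,1]$ the open
interval of radius $2^{-e-8}$ around that output. The remaining set $C$ is effectively closed, and
its Lebesgue measure is at least $1-2^{-7}>0.99$. If $z$ is computable, some $\varphi_e$ satisfies
$|\varphi_e(n)-z|\le2^{-n}$ for all $n$, and so $z\notin C$.

In the corresponding family, a game with uniformly drawn parameter has a pure equilibrium with
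probability above $0.99$. Yet for every computable $z$, and so for every rational $z$, there is an
$\eps>0$ for which the game has no pure $\eps$-{\bf NEP}.

\begin{rem}
(1) The Mandelbrot set, rescaled into the unit square, is effectively closed, since a point leaves
it as soon as one of a computable sequence of strict polynomial inequalities holds. It is
therefore a solvability set.

(2) The infinite horizon is essential. With a finite horizon the minimal regret is piecewise
affine in $z$, and the solvability set is a finite union of polytopes. The restriction to pure
strategies is essential too, since all our games have randomized equilibria (Fink 1964).

(3) By the proof of Proposition \ref{upper}, the minimal regret can be computed to any precision.
What cannot be decided is whether it vanishes.

(4) We do not know whether Theorem \ref{th1} holds for two players. The proof needs the third
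player to compare the digits read by the machine with the parameter.
\end{rem}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abreu, D., Pearce, D., Stacchetti, E. (1990). Toward a theory of discounted repeated games with
imperfect monitoring. \emph{Econometrica} 58.

Bouyer, P., Markey, N., Stan, D. (2014). Mixed Nash equilibria in concurrent terminal-reward
games. \emph{Proc.\ FSTTCS 2014}.

Brice, L., Henzinger, T.A., Thejaswini, K.S. (2026). Algorithms for equilibria in concurrent
stopping games. arXiv:2607.24219.

Das, A., Krishna, S.N., Manasa, L., Trivedi, A., Wojtczak, D. (2015). On pure Nash equilibria in
stochastic games. \emph{Proc.\ TAMC 2015}.

Datta, R.S. (2003). Universality of Nash equilibria. \emph{Math.\ Oper.\ Res.} 28.

Dynkin, E.B. (1969). Game variant of a problem on optimal stopping. \emph{Soviet Math.\ Dokl.} 10.

Fink, A.M. (1964). Equilibrium in a stochastic $n$-person game. \emph{J.\ Sci.\ Hiroshima Univ.\
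Ser.\ A-I} 28.

Hamad\`ene, S., Hassani, M. (2014). The multi-player nonzero-sum Dynkin game in discrete time.
\emph{Math.\ Methods Oper.\ Res.} 79.

Hamad\`ene, S., Hassani, M., Morlais, M.-A. (2022). $\eps$-Nash equilibria of a multi-player
nonzero-sum Dynkin game in discrete time. arXiv:2201.03562.

Kleene, S.C. (1952). Recursive functions and intuitionistic mathematics. \emph{Proc.\ ICM 1950},
vol.\ 1.

Kreisel, G., Lacombe, D. (1957). Ensembles r\'ecursivement mesurables et ensembles r\'ecursivement
ouverts ou ferm\'es. \emph{C.\ R.\ Acad.\ Sci.\ Paris} 245.

Levy, Y.J. (2016). Projections and functions of Nash equilibria. \emph{Int.\ J.\ Game Theory} 45.

Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

Rosenberg, D., Solan, E., Vieille, N. (2001). Stopping games with randomized strategies.
\emph{Probab.\ Theory Related Fields} 119.

Shmaya, E., Solan, E. (2004). Two-player nonzero-sum stopping games in discrete time.
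\emph{Ann.\ Probab.} 32.

Specker, E. (1949). Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{J.\ Symbolic Logic} 14.

Ummels, M., Wojtczak, D. (2011). The complexity of Nash equilibria in stochastic multiplayer
games. \emph{Log.\ Methods Comput.\ Sci.} 7(3:20).

Vigeral, G., Viossat, Y. (2016). Semi-algebraic sets and equilibria of binary games.
\emph{Oper.\ Res.\ Lett.} 44.

Yin, Z. (2026). Approximate equilibria in multiplayer Blackwell games. arXiv:2612.40161.

\endgroup
\end{document}
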